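\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ELKvr}{\ensuremath{\mathbf{ELKv}^r}}
\newcommand{\ELKc}{\ensuremath{\mathbf{ELKc}}}
\newcommand{\Sys}{\ensuremath{\mathbb{ELKC}}}
\newcommand{\NEXP}{\textbf{NEXPTIME}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\val}{\mathsf{v}}
\newcommand{\df}{{\downarrow}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\ax}[1]{\texttt{#1}}
\newcommand{\lr}[1]{\langle #1\rangle}

\begin{document}

\title{Axiomatization and complexity of the logic of knowing what over Dolev--Yao messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
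\maketitle

\begin{abstract}
Logics of ``knowing what'' are often motivated by keys and ciphertexts, but their usual semantics lets an agent invert every injective function. We interpret the conditional knowing-what operator over symbolic cryptographic messages. Indistinguishability is static equivalence, and an agent knows a value when one computation on her messages yields it in all the relevant worlds. Assume that each destructor has a single rule, which returns a variable or a constant, and that the non-variable parts of its pattern can be computed from its arguments. This covers pairing, hashing, signatures, and symmetric and public-key encryption with detectable decryption failure. We give a finitary, weakly complete axiomatization and show that satisfiability is in \NEXP, with no bound on the size of messages or the number of worlds. The problem is \NEXP-complete given pairing and two agents, and \NP-complete for one agent or bounded modal depth. If either the single-rule condition or the computability condition is dropped, there is a fixed subterm convergent theory whose logic is not recursively axiomatizable, already for one agent and modal depth one.
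\end{abstract}

\section{Introduction}

Epistemic logic is mostly concerned with knowledge of facts, while cryptography is mostly concerned with knowledge of values, such as keys and plaintexts. Plaza \cite{Plaza} introduced an operator for the second kind of knowledge. Wang and Fan \cite{WF13,WF14} made it conditional and axiomatized the resulting logic \ELKvr. Its characteristic formula $\nabla_i(\phi,d)$ says that agent $i$ knows what $d$ is, given $\phi$. Ding \cite{Ding} axiomatized this operator over arbitrary Kripke models and determined its complexity there. He closed by proposing to add equality and predicates and then, if the complexity allowed, to build a logic of encryption comparable to that of Cohen and Dam \cite{CD07}.

Equality and function symbols have since been added by Baltag \cite{Baltag}, by Baltag and Smets \cite{BS}, and, for successor arithmetic, by H.~Wang \cite{HWang}. In these logics an agent knows the value of a term when it denotes the same object in all her accessible worlds. Over the messages of the Dolev--Yao model \cite{DY} this leaves no room for cryptography. The function from private keys to public keys is injective, so whoever knows the public key knows the private one.

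The security literature has its own account of what an agent can tell apart. Two lists of messages are \emph{statically equivalent} if they pass the same equality tests between computations \cite{AF}. For subterm convergent theories, Abadi and Cortier \cite{AC} decide this relation between two given lists in polynomial time, and Baudet \cite{Baudet} decides a version in which some messages are chosen by an attacker. Epistemic languages for describing protocols appear in \cite{HP,RS,CDK}, among others. On the question of which formulas are valid, the closest results are those of Cohen and Dam. They proved completeness and decidability for a propositional BAN logic under a semantics of message renamings \cite{CD05}. They also axiomatized a first-order epistemic logic tied to static equivalence \cite{CD07}. That system is complete relative to the underlying theory of terms and to an $\omega$-rule, so it supplies neither finite proofs nor a decision procedure.

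In this paper we obtain both for the knowing-what language. Ding observes that $\nabla_i(\phi,d)$ abbreviates $\exists x\Box_i(\phi\to d=x)$. We let $x$ range over the \emph{computations} that $i$ can perform on her messages, and we take static equivalence as the accessibility relation. The resulting logic \ELKc\ is a conservative extension of \ELKvr. We call a cryptographic signature \emph{plain} if each destructor has one rule and the non-variable parts of its pattern are computable from its arguments (Definitions \ref{def.sig} and \ref{def.plain}). Pairing, hashing, signatures and both kinds of encryption are plain. We prove the following.
\begin{itemize}
\item For every plain signature, \ELKc\ has a weakly complete Hilbert system whose only rules are modus ponens and necessitation (Theorem \ref{thm.complete}).
\item For every plain signature, satisfiability is in \NEXP. It is \NEXP-complete given pairing and two agents, and \NP-complete for one agent or bounded modal depth (Theorem \ref{thm.complexity}). With an unlimited supply of hash functions, the same bounds hold when we can also say that an agent has nothing beyond some explicitly given messages (Theorem \ref{thm.only}).
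\item Neither condition in the definition of plainness can be dropped. Without either one there is a fixed subterm convergent theory whose valid formulas are not recursively enumerable, even for one agent and modal depth one (Theorem \ref{thm.undec}).
\end{itemize}
Our language has no general quantifiers, and our signatures are less general than the equational theories of \cite{CD07}. To our knowledge, these are the first finitary completeness theorem and the first satisfiability algorithm for nested knowledge over static equivalence in which the messages may be left unspecified.

Unspecified messages are the main difficulty. A formula may demand that many unknown messages exist and are statically equivalent in a prescribed pattern. As in the small attack theorem of \cite{RT}, we want to replace their irrelevant parts by something small. But a part that matters at one world may have to be kept at the next, in order to preserve equivalence, and keeping it may make further parts matter. For plain signatures we show that each relevant part forces us to keep at most one part at each other world. For the two signatures of Theorem \ref{thm.undec} this propagation simulates a universal machine.

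Section 2 defines the logic and its proof system. Section 3 proves completeness through a small model theorem, Section 4 treats complexity, and Section 5 undecidability. Section 6 lists what remains open.

\section{Preliminaries}

We use the constructor--destructor form of the Dolev--Yao model, in which a decryption with the wrong key fails visibly.

\begin{definition}\label{def.sig}
A \emph{signature} $\Sigma$ has countably many \emph{constructors}, including the constants $0,1,2,\dots$, finitely many \emph{destructors}, and finitely many \emph{rules} $\delta(l_1,\dots,l_n)\to r$. Here $\delta$ is a destructor, the $l_k$ are built from constructors and variables, and $r$ is a constant or a variable occurring in $\vec l$. The left sides of distinct rules have no common instance.
\end{definition}

The set $\T$ of \emph{messages} consists of the finite terms built by constructors from a countably infinite set of \emph{nonces}. A destructor is a partial operation on $\T$: it sends $\vec l\theta$ to $r\theta$ for each of its rules and each assignment $\theta$, and it fails on all other arguments. Constructors and destructors are the \emph{public} symbols. For each constructor $f$ and argument place $k$ we also have a \emph{selector} $\pi_{f,k}$, with the rule $\pi_{f,k}(f(x_1,\dots,x_n))\to x_k$. Selectors are not public. Formulas may use them to describe a message, but agents cannot apply them.

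\begin{definition}\label{def.plain}
A signature is \emph{plain} if
\begin{description}
\item[(P1)] every destructor has exactly one rule;
\item[(P2)] for every rule $\delta(\vec l)\to r$ and every non-variable subterm $q$ of some $l_k$, there is a term $R_q(\vec z)$ of public symbols such that $R_q(\vec l)$ evaluates to $q$, the variables of $\vec l$ being read as distinct nonces.
\end{description}
\end{definition}

For example, write $x\cdot y$ for the pairing constructor and take the rules
$$\begin{array}{ll}
\op{fst}(x\cdot y)\to x,\quad \op{snd}(x\cdot y)\to y, & \op{sdec}(\op{senc}(x,y),y)\to x,\\
\op{adec}(\op{aenc}(x,\op{pk}(y),z),y)\to x,\quad & \op{check}(\op{sign}(x,y),\op{pk}(y))\to x,
\end{array}$$
together with any number of \emph{hash functions}, that is, constructors occurring in no rule. This signature is plain. The only non-variable subterm that is not itself an argument is $\op{pk}(y)$ in the rule for $\op{adec}$, and it is computed from the argument $y$. We say that $\Sigma$ \emph{has pairing} if it contains $\cdot$, $\op{fst}$ and $\op{snd}$ with these rules.

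A \emph{frame} $\sigma$ is a partial function from a countably infinite set of \emph{handles} to messages. A \emph{recipe} $R$ is a term built from handles by public symbols. Its value $R\sigma$ is undefined if any step of the evaluation fails. A message is \emph{computable} from $\sigma$ if it is the value of a recipe. Throughout, an equation asserts that both sides are defined and equal. Frames are \emph{statically equivalent}, $\sigma\approx\sigma'$, if for all recipes $R,R'$ we have $R\sigma=R'\sigma$ iff $R\sigma'=R'\sigma'$.

A \emph{correspondence} is a bijection $\rho:D\to D'$ between sets of messages such that, for every public $F$ and all $\vec u$ in $D$, $F(\vec u)$ is defined iff $F(\rho\vec u)$ is, and in that case $F(\vec u)\in D$ and $\rho F(\vec u)=F(\rho\vec u)$. The next fact is standard; compare the permutations of \cite{CD07}.

\begin{lemma}\label{lem.corr}
Frames $\sigma,\sigma'$ with the same domain are statically equivalent iff some correspondence sends $\sigma(x)$ to $\sigma'(x)$ for every $x$ in the domain.
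\end{lemma}
\begin{proof}
If $\sigma\approx\sigma'$, then $R\sigma\mapsto R\sigma'$ is well defined and is a correspondence. Conversely, given $\rho$, induction on $R$ shows that $R\sigma$ is defined iff $R\sigma'$ is, and that then $\rho(R\sigma)=R\sigma'$.
\end{proof}

Fix countably infinite sets $\mathbf P$ of proposition letters, $\mathbf I$ of agents and $\D$ of non-rigid names. An infinite and co-infinite subset $\D_0\subseteq\D$ is reserved for names of nonces. The terms and formulas of \ELKc\ over $\Sigma$ are
$$t::=d\mid F(t,\dots,t)\mid\val_i(\phi,t)\qquad\quad
\phi::=\top\mid p\mid t=t\mid\lnot\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid\nabla_i(\phi,t)$$
where $F$ is a constructor, destructor or selector. We use the usual abbreviations, and write $t\df$ for $t=t$ and $\nabla_it$ for $\nabla_i(\top,t)$. Each of $\Box_i$, $\nabla_i$ and $\val_i$ adds one to the modal depth. The term $\val_i(\phi,t)$ denotes the message that $i$ would offer as the value of $t$ on being told $\phi$. It adapts the hypothetical values of \cite{BS}, and it plays the part of the function $g$ in the canonical models of \cite{WF14,Ding}.

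A \emph{model} is a tuple $\M=\lr{S,V,V_\D,\{\sigma_i\mid i\in\mathbf I\}}$. Here $S$ is a non-empty set of worlds, $V$ is a valuation, $V_\D:\D\times S\to\T$ assigns nonces to the names in $\D_0$, and $\sigma_i(s)$ is a finite frame, listing the messages that $i$ has at $s$. Put $s\sim_is'$ iff $\sigma_i(s)\approx\sigma_i(s')$. Write $t^s$ for the value of $t$ at $s$, so that $d^s=V_\D(d,s)$, and $F(\vec t)^s=F(\vec t^{\,s})$ when the latter is defined. The Boolean clauses are as usual, and the others are these:
$$\begin{array}{|lll|}
\hline
\M,s\vDash t_1=t_2&\Leftrightarrow&t_1^s\text{ and }t_2^s\text{ are defined and equal}\\
\M,s\vDash\Box_i\phi&\Leftrightarrow&\M,s'\vDash\phi\text{ for all }s'\sim_is\\
\M,s\vDash\nabla_i(\phi,t)&\Leftrightarrow&\text{there is a recipe }R\text{ such that }t^{s'}=R\sigma_i(s')\\
&&\text{for all }s'\sim_is\text{ with }\M,s'\vDash\phi\\
\hline
\end{array}$$
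Such an $R$ is a \emph{witness}. If $\nabla_i(\phi,t)\land\Diamond_i\phi$ holds at $s$, we put $\val_i(\phi,t)^s=R\sigma_i(s)$ for a witness $R$. Otherwise $\val_i(\phi,t)^s=0$. Any two witnesses are defined and agree at a $\phi$-world, and therefore throughout the $\sim_i$-class, so the choice does not matter.

For the example signature, $\nabla_i\op{senc}(d,k)\land\nabla_ik\to\nabla_id$ is valid. The formula
$$\Box_1\nabla_2k\land\nabla_1\op{pk}(k)\land\lnot\nabla_1k$$
says that 1 knows that 2 knows her private key, and knows the public key but not the private one. It is true in a one-world model where $k$ is a nonce $\nu$, agent 2 has $\nu$, and agent 1 has only $\op{pk}(\nu)$.

\begin{proposition}
A formula of \ELKvr\ whose names lie outside $\D_0$ is valid in our models iff it is valid in the S5 models of \cite{WF14}.
\end{proposition}
\begin{proof}
Given a countable model of \cite{WF14}, identify its values with constants, and let $\sigma_i(s)$ hold a single constant that identifies the $i$-class of $s$. Every recipe then has a fixed value on each class, and every constant is a recipe, so truth is preserved.

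For the converse it suffices that the complete system of \cite{WF14} is sound here. This is immediate except for the axiom
$\Diamond_i(\phi\land\psi)\land\nabla_i(\phi,d)\land\nabla_i(\psi,d)\to\nabla_i(\phi\lor\psi,d)$.
Its two witnesses agree at a $(\phi\land\psi)$-world. By static equivalence they agree on the whole class, so either is a witness for $\phi\lor\psi$.
\end{proof}

We now give the proof system. An \emph{$i$-term} is built from terms $\val_i(\phi,t)$ by public symbols. Below, $\kappa,\kappa'$ are $i$-terms, $f,f'$ are distinct constructors, $F$ is a constructor, destructor or selector, and $\delta(\vec l)\to r$ is the rule of a destructor or selector. The substitution $\theta$ assigns arbitrary terms to the variables of $\vec l$. The substitution $\theta_{\vec t}$ assigns to $x$ the chain of selectors that extracts from $\vec t$ the position of the first occurrence of $x$ in $\vec l$. Finally, $t\prec t'$ means that $t$ has a proper occurrence in $t'$ with only constructors above it.

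\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{\textbf{System} \Sys}\\
\multicolumn{2}{l}{Axiom Schemas}\\
\ax{S5}&tautologies, and the S5 axioms for each $\Box_i$\\
\ax{EQ}&$t_1=t_2\to t_2=t_1$,\qquad $t_1=t_2\land t_2=t_3\to t_1=t_3$\\
\ax{NAME}&$d\df$,\qquad $\lnot(e=f(\vec t))$ for $e\in\D_0$\\
\ax{STRICT}&$F(\vec t)\df\to\bigwedge_kt_k\df$,\qquad $\bigwedge_kt_k\df\to f(\vec t)\df$\\
\ax{CONG}&$F(\vec t)\df\land\bigwedge_kt_k=t'_k\to F(\vec t)=F(\vec t\,')$\\
\ax{FREE}&$\lnot(f(\vec t)=f'(\vec t\,'))$,\qquad $\lnot(t=t')$ for $t\prec t'$\\
\ax{RULE}&$\bigwedge_x\theta(x)\df\to\delta(\vec l\theta)=r\theta$\\
\ax{INV}&$\delta(\vec t)\df\to\bigwedge_kt_k=l_k\theta_{\vec t}$\\[3pt]
\ax{TEST}&$\kappa=\kappa'\to\Box_i(\kappa=\kappa')$\\
\ax{INTRO}&$\Box_i(\phi\to t=\kappa)\to\nabla_i(\phi,t)$\\
\ax{WIT}&$\nabla_i(\phi,t)\to\Box_i(\phi\to t=\val_i(\phi,t))$\\
\ax{DFLT}&$\lnot(\nabla_i(\phi,t)\land\Diamond_i\phi)\to\val_i(\phi,t)=0$\\[3pt]
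\multicolumn{2}{l}{Rules}\\
\ax{MP}&from $\phi$ and $\phi\to\psi$ infer $\psi$\\
\ax{NEC}&from $\phi$ infer $\Box_i\phi$
\end{tabular}
\end{center}

The schemas from \ax{EQ} to \ax{INV} are a version, for partial terms, of the familiar axioms of term algebras \cite{Clark}. Only the last four connect knowledge with messages. They have counterparts in \cite{BS}, where knowledge is closed under all functions of the vocabulary. Here it is closed only under the public ones.

\section{Completeness}

In this section and the next, $\Sigma$ is a fixed plain signature. A maximal consistent set can describe an infinitely deep message, so the canonical model is not a model in our sense. Following the route taken for arithmetic in \cite{HWang}, we first prove completeness for a wider class of structures. The main work is then to turn such a structure into a finite model over $\T$.

\begin{definition}
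A \emph{message algebra} is a countable set on which the constructors act as total injective operations with pairwise disjoint ranges, such that the relation ``is an argument of'' has no cycles. Its \emph{atoms} are the elements in none of the ranges.

A \emph{generalized model} is like a model, except that each world $s$ has its own message algebra $A_s$, names in $\D_0$ denote atoms, frames may be infinite, and $\sim_i$ is any equivalence relation such that $s\sim_is'$ implies $\sigma_i(s)\approx\sigma_i(s')$.
\end{definition}

Destructors and selectors act on a message algebra by their rules. Static equivalence, Lemma \ref{lem.corr} and the truth definition carry over word for word. A \emph{homomorphism} is a map that commutes with constructors. It sends instances of a pattern to instances of that pattern, so it preserves every successful evaluation. In particular, the terms of (P2) satisfy $R_q(\vec l\tau)=q\tau$ for every assignment $\tau$ in every message algebra.

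\begin{lemma}\label{lem.canonical}
\Sys\ is sound for generalized models, and every consistent set is satisfied in one.
\end{lemma}
\begin{proof}
On each $\sim_i$-class, an $i$-term is evaluated by one fixed recipe. This gives the soundness of \ax{TEST} and \ax{INTRO}. The other axioms restate definitions.

For the second claim, take the maximal consistent sets as worlds, with the usual canonical valuation and equivalence relations $\sim_i$. Let $A_\Gamma$ consist of the classes $[t]$ of the terms with $t\df\in\Gamma$, where $[t]=[t']$ iff $t=t'\in\Gamma$. By \ax{EQ}, \ax{STRICT} and \ax{CONG}, the operations $f([\vec t])=[f(\vec t)]$ are well defined and total. They are injective by \ax{RULE} and \ax{CONG} for selectors. With \ax{FREE}, this makes $A_\Gamma$ a message algebra. Interpret $d$ by $[d]$, as \ax{NAME} permits. We claim that for every symbol $F$:
\begin{quote}
($\ast$) $F(\vec t)\df\in\Gamma$ iff all $t_k\df\in\Gamma$ and $F([\vec t])$ is defined in $A_\Gamma$. In that case $F([\vec t])=[F(\vec t)]$.
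\end{quote}
This is clear for constructors. If $\delta(\vec t)\df\in\Gamma$, then \ax{INV} and \ax{STRICT} show that $[\vec t]$ is an instance of $\vec l$. Conversely, if $[\vec t]$ is an instance of $\vec l$, choose terms $\theta(x)$ representing the values of the variables. Then \ax{RULE} and \ax{CONG} give $\delta(\vec t)=r\theta\in\Gamma$.

For $w=\val_i(\phi,t)$ we have $\vdash w\df$. Indeed, from $\nabla_i(\phi,t)\land\Diamond_i\phi$ we get $\Diamond_i(w\df)$ by \ax{WIT}, and then $w\df$ by \ax{TEST} and \ax{S5}. In the opposite case \ax{DFLT} applies. Take a handle $x_w$ for each such $w$ and put $\sigma_i(\Gamma)(x_w)=[w]$. Recipes over these handles are just $i$-terms. By ($\ast$), an equation between two of them holds in $\sigma_i(\Gamma)$ iff it belongs to $\Gamma$. So by \ax{TEST}, $\Gamma\sim_i\Delta$ implies $\sigma_i(\Gamma)\approx\sigma_i(\Delta)$.

It remains to show, by simultaneous induction, that $\phi$ is true at $\Gamma$ iff $\phi\in\Gamma$, and that $t^\Gamma$ is defined iff $t\df\in\Gamma$, with value $[t]$. Function symbols are covered by ($\ast$), and equations, connectives and $\Box_i$ are standard. Let $w=\val_i(\phi,t)$. If $\nabla_i(\phi,t)\in\Gamma$, then $x_w$ is a witness by \ax{WIT}. Conversely, suppose there is a witness. We may take it to be an $i$-term $\kappa$, using $0$ if the class has no $\phi$-world. Then $\phi\to t=\kappa$ belongs to every $\Delta\sim_i\Gamma$. Hence $\Box_i(\phi\to t=\kappa)\in\Gamma$, and \ax{INTRO} applies. Finally $w^\Gamma=[w]$: if $\nabla_i(\phi,t)\land\Diamond_i\phi\in\Gamma$ this holds because $x_w$ is a witness, and otherwise by \ax{DFLT}.
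\end{proof}

We next describe how to forget most of a message. Fix a finite set $\Sigma_0$ of constructors containing all those that occur in the rules of destructors. Let $A$ be a message algebra and $X\subseteq A$ a finite set of \emph{marked} elements. Choose distinct nonces $\nu_u$ for $u\in A$, and define the \emph{abstraction} $\alpha:A\to\T$ by
$$\alpha(u)=\begin{cases}f(\alpha\vec u)&\text{if }u=f(\vec u)\in X\text{ and }f\in\Sigma_0,\\ \nu_u&\text{otherwise.}\end{cases}$$
The recursion ends because $X$ is finite and $A$ has no cycles. Let $\beta:\T\to A$ be a homomorphism with $\beta(\nu_u)=u$. Then $\beta\alpha$ is the identity, so $\alpha$ is injective.

The following proposition is the heart of the proof, and it is where plainness matters. Note that $X$ need not be closed under taking arguments.

\begin{proposition}\label{prop.transfer}
Let $\rho:D\to D'$ be a correspondence between message algebras $A$ and $A'$. Let $X\subseteq A$ and $X'\subseteq A'$ be finite sets, with abstractions $\alpha$ and $\alpha'$, such that $u\in X$ iff $\rho u\in X'$ for all $u\in D$. Then some correspondence on $\T$ sends $\alpha(u)$ to $\alpha'(\rho u)$ for all $u\in D$.
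\end{proposition}
\begin{proof}
Let $Z$ be the least relation that contains the \emph{generating pairs} $(\alpha u,\alpha'\rho u)$ for $u\in D$ and is closed under \emph{constructor steps}, which pass from pairs $(m_k,m'_k)$ to $(f(\vec m),f(\vec m'))$. Call a message \emph{basic} if it is in the range of $\alpha$. A basic $m$ equals $\alpha\beta m$. The hypotheses are symmetric, so each step below also holds with the two sides exchanged.

\textbf{Step 1}: \emph{if $(m,m')\in Z$, then $\beta m\in D$ and $\rho\beta m=\beta'm'$.} This holds for generating pairs and is preserved by constructor steps.

\textbf{Step 2}: \emph{if $(m,m')\in Z$ and $m$ is basic, then $m'=\alpha'\beta'm'$.} We use induction on $Z$. The claim is clear for generating pairs. Suppose the pair is $(f(\vec m),f(\vec m'))$, obtained by a constructor step. Since $m$ is basic, $\beta m\in X$, $f\in\Sigma_0$, and each $m_k$ is basic. By Step 1, $f(\beta'\vec m')=\rho\beta m\in X'$. Hence $\alpha'\beta'm'=f(\alpha'\beta'\vec m')$, which is $m'$ by the induction hypothesis.

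\textbf{Step 3}: \emph{$Z$ is a bijection between its domain and its range.} If $m$ is basic, its only possible partner is $\alpha'\rho\beta m$. If it is not, every pair $(m,m')$ comes from a constructor step, and $m'$ is unique by induction on $m$.

\textbf{Step 4}: \emph{if $(m_k,m'_k)\in Z$ for all $k$ and a destructor $\delta$ succeeds on $\vec m$, then it succeeds on $\vec m'$, and the results are $Z$-related.} Let $\delta(\vec l)\to r$ be its rule, let $\vec m=\vec l\theta$, and put $\tau=\beta\theta$. Then $\delta$ succeeds on $\beta\vec m=\vec l\tau$, and therefore on $\rho\beta\vec m=\beta'\vec m'$. By (P1) it does so by the same rule. Thus $\beta'\vec m'=\vec l\tau'$ for some $\tau'$, and $\rho(r\tau)=r\tau'$. Since $\rho$ commutes with the terms $R_q$ of (P2),
\begin{equation}\label{eq.pattern}
q\tau\in D\text{ and }\rho(q\tau)=q\tau'\quad\text{for every non-variable subterm $q$ of }\vec l.
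\end{equation}
Define $\theta'(x)=\alpha'(\tau'x)$ if $\theta x$ is basic. Otherwise let $\theta'(x)$ be the $Z$-partner of $\theta x$, or $0$ if there is none. We prove two claims by induction on the subterms $q$ of $\vec l$.

(a) \emph{If $q\theta$ is basic, then $q\theta'=\alpha'(q\tau')$, and $\theta x$ is basic for every variable $x$ of $q$.} For a variable this is the definition. If $q=f(\vec q)$, then $q\theta=\alpha(q\tau)$ has head $f\in\Sigma_0$. So $q\tau\in X$ and each $q_j\theta$ is basic. By \eqref{eq.pattern}, $q\tau'\in X'$. Hence $\alpha'(q\tau')=f(\alpha'(\vec q\tau'))=f(\vec q\theta')$.

(b) \emph{If $(q\theta,m')\in Z$ and $\beta'm'=q\tau'$, then $m'=q\theta'$, and $(\theta x,\theta'x)\in Z$ for every variable $x$ of $q$ such that $\theta x$ is not basic.} If $q\theta$ is basic, use Step 2 and (a). Suppose it is not. For a variable, the claim is the definition of $\theta'$. If $q=f(\vec q)$, the pair comes from a constructor step, so $m'=f(\vec n)$ with $(q_j\theta,n_j)\in Z$. As $f$ is injective in $A'$, we have $\beta'n_j=q_j\tau'$, and the induction hypothesis applies.

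By (b), $\vec m'=\vec l\theta'$, so $\delta(\vec m')=r\theta'$. If $r$ is a constant, then $(r,r)\in Z$ by a constructor step. If $r$ is a variable and $r\theta$ is not basic, then $(r\theta,r\theta')\in Z$ by (b). In the remaining case $(r\theta,r\theta')=(\alpha(r\tau),\alpha'\rho(r\tau))$ is a generating pair.

Steps 3 and 4, with their mirror images, say that $Z$ is a correspondence.
\end{proof}

Messages and recipes are measured as directed acyclic graphs, with repeated subterms shared.

\begin{theorem}[small models]\label{thm.small}
Let $\Sigma$ be plain, and let $\phi_0$ have length $n$ and modal depth $\mu$. Put $N=(2n+1)^\mu$, or $N=2n+1$ if $\phi_0$ mentions only one agent. If $\phi_0$ is satisfied in a generalized model, then it is satisfied in a model with at most $N$ worlds, in which the frames and the values of the names of $\phi_0$ have total size polynomial in $n$ and $N$.
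\end{theorem}
\begin{proof}
Let $\phi_0$ hold at $s_0$. Let $E$ consist of the subformulas and subterms of $\phi_0$, the term $0$, and the formula $\nabla_i(\psi,t)$ for each subterm $\val_i(\psi,t)$. Let $\Sigma_0$ consist of the constructors that occur in $E$ or in the rules of destructors, and those whose selectors occur in $E$. We consider only the agents of $\phi_0$; the others receive empty frames.

\textbf{Choosing witnesses.} For each agent $i$ and each $\sim_i$-class $Q$, choose a set $W_i(Q)\subseteq Q$ and a list of recipes as follows.
\begin{itemize}
\item If $\Box_i\psi\in E$ is false on $Q$, put a $\lnot\psi$-world into $W_i(Q)$.
\item If $\nabla_i(\psi,t)\in E$ is true on $Q$ and $Q$ has a $\psi$-world, put one such world into $W_i(Q)$ and a witness into the list.
\item If $\nabla_i(\psi,t)\in E$ is false on $Q$, put into $W_i(Q)$ two $\psi$-worlds, possibly equal, such that no recipe yields the value of $t$ at both.
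\end{itemize}
To see that the last choice is possible, take any $\psi$-world $s\in Q$. If no recipe yields $t$ at $s$, take $s$ twice. If $R$ does, take also a $\psi$-world $s'$ at which $R$ does not. Every recipe that yields $t$ at $s$ agrees with $R$ at $s$, hence at $s'$, so it does not yield $t$ at $s'$. All the listed recipes are defined throughout $Q$.

\textbf{The tree.} We build a tree whose edges are labelled by agents. Each node $a$ has a \emph{source} world $s_a$. The root has level $0$ and source $s_0$. Let $a$ have level less than $\mu$, and let $i$ be an agent that does not label the edge entering $a$. Then $a$ gets one $i$-child for each world in $W_i(Q)$, where $Q$ is the $\sim_i$-class of $s_a$, and that world is the child's source. The node $a$ and these children form an \emph{$i$-cell}. A node that is in no $i$-cell at the end forms one by itself. Every node has at most $2n$ children, and with one agent only the root has any. So there are at most $N$ nodes.

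\textbf{Marking.} For an $i$-child $b$ of $a$, let $\rho_{ab}$ be the correspondence $R\sigma_i(s_a)\mapsto R\sigma_i(s_b)$. Form an undirected graph on the pairs $(a,u)$ with $u\in A_{s_a}$, by joining $(a,u)$ to $(b,\rho_{ab}u)$ whenever the latter is defined.

Each connected component has at most one pair over any node. Otherwise take a shortest path between two distinct pairs over one node. It projects to a closed walk in the tree, and such a walk somewhere crosses an edge and immediately crosses back. As the correspondence on that edge is a bijection, the path returns to the pair it has just left. So it was not shortest.

Call $(a,u)$ a \emph{seed} if $u$ is the value at $s_a$ of a term in $E$. Also call $(a,q\tau)$ a seed whenever a term $\delta(\vec t)\in E$ succeeds at $s_a$ by a rule with $\vec t^{\,s_a}=\vec l\tau$, and $q$ is a subterm of $\vec l$. There are $O(nN)$ seeds. Let $X_a$ be the set of $u$ such that $(a,u)$ is connected to a seed. Then $|X_a|=O(nN)$, and every $\rho_{ab}$ satisfies the hypothesis of Proposition \ref{prop.transfer}. Let $\alpha_a,\beta_a$ be the maps determined by $X_a$.

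\textbf{The model.} Its worlds are the nodes. A letter is true at $a$ iff it is true at $s_a$, and $d^a=\alpha_a(d^{s_a})$. Atoms are sent to nonces, as required for $\D_0$. Give the cells distinct constants as \emph{tags}. If $R_1,\dots,R_h$ is the list for the $\sim_i$-class of $s_a$, the new frame of $i$ at $a$ is
$$x_0\mapsto\text{the tag of the $i$-cell of }a,\qquad x_j\mapsto\alpha_a(R_j\sigma_i(s_a))\quad(1\le j\le h).$$
Every correspondence fixes the constants. So by Proposition \ref{prop.transfer} and Lemma \ref{lem.corr}, a node and its $i$-children have equivalent $i$-frames. Frames in different $i$-cells are distinguished by comparing $x_0$ with a tag. Thus the $\sim_i$-classes of the new model are exactly the $i$-cells.

Only $O(n)$ messages are used at $a$. Each of their proper subterms is $\alpha_a(u)$ for an argument $u$ of a marked element with head in $\Sigma_0$. This gives the bound on size.

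\textbf{Truth.} We show by induction that, for every expression in $E$ whose depth plus the level of $a$ is at most $\mu$, the following holds. A formula is true at $a$ iff it is true at $s_a$. A term $t$ is defined at $a$ iff it is defined at $s_a$, and then $t^a=\alpha_a(t^{s_a})$.

Letters, names and connectives are immediate, and equations follow from the injectivity of $\alpha_a$. For $f(\vec t)$, use that its value is marked and $f\in\Sigma_0$. If a destructor or selector term $\delta(\vec t)$ succeeds at $s_a$ with $\vec t^{\,s_a}=\vec l\tau$, the seeds ensure that $\alpha_a(\vec l\tau)=\vec l(\alpha_a\tau)$ and $\alpha_a(r\tau)=r(\alpha_a\tau)$. So it succeeds at $a$ with the right value. If it succeeds at $a$, applying $\beta_a$ shows that it succeeds at $s_a$.

For an expression headed by $\Box_i$, $\nabla_i$ or $\val_i$, the level of $a$ is less than $\mu$. Let $Q$ be the $\sim_i$-class of $s_a$. The sources of the $i$-cell of $a$ lie in $Q$ and include $W_i(Q)$. The nodes of this cell are at most one level deeper than $a$, so the induction hypothesis applies to all of them. This settles $\Box_i\psi$.

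Suppose $\nabla_i(\psi,t)$ is true on $Q$. If $Q$ has no $\psi$-world, neither has the cell. Otherwise the cell has one, some $R_j$ is a witness on $Q$, and $x_j$ is a witness on the cell. Suppose instead that $\nabla_i(\psi,t)$ is false on $Q$ but has a witness $R'$ on the cell. Obtain $R$ from $R'$ by substituting the tag for $x_0$ and $R_j$ for $x_j$. For each $\psi$-node $b$ of the cell, applying $\beta_b$ to the evaluation of $R'$ gives $R\sigma_i(s_b)=t^{s_b}$. This contradicts the choice of the two worlds in $W_i(Q)$.

Finally, consider $\val_i(\psi,t)$. By the last paragraph, its values at $s_a$ and at $a$ are either $R_j\sigma_i(s_a)$ and the entry at $x_j$, or $0$ and $0$. Since $0$ is marked, $\alpha_a$ sends the first value to the second in both cases. This completes the induction, and $\phi_0$ holds at the root.
\end{proof}

\begin{theorem}\label{thm.complete}
For every plain signature, a formula is provable in \Sys\ iff it is true at all worlds of all models, iff it is true at all worlds of all finite models.
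\end{theorem}
\begin{proof}
Models are generalized models, so Lemma \ref{lem.canonical} gives soundness. If $\phi$ is not provable, that lemma satisfies $\lnot\phi$ in a generalized model, and Theorem \ref{thm.small} then satisfies it in a finite model.
\end{proof}

Strong completeness is impossible for a finitary system as soon as there is a selector $\pi$. The set $\{\pi^k(d)\df\mid k\ge1\}$, with $d\notin\D_0$, is finitely satisfiable but has no model.

\section{Complexity}

We assume that the symbols of $\Sigma$ can be recognized in polynomial time, with indices written in binary and arities in unary.

\subsection{Checking a finite model}

The next lemma is essentially due to Abadi and Cortier \cite{AC}. We include a proof because our destructors are partial.

\begin{lemma}\label{lem.check}
Let $\sigma,\sigma'$ be finite frames. Let $Y$ be the set of subterms of the entries of $\sigma$, and $K$ the set of messages computable from $\sigma$.
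\begin{enumerate}
\item $K$ is the closure of $K\cap Y$ under constructors.
\item In polynomial time one can decide whether a given $m$ is in $K$, and if so find a recipe for it. The size of the recipe is at most that of $m$ plus a polynomial in that of $\sigma$.
\item In polynomial time one can decide whether $\sigma\approx\sigma'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Every subterm of a member of the closure lies in the closure or in $Y$. A destructor returns a constant or a subterm of an argument. So the closure is closed under destructors too.

(2) We build a set $Y_0\subseteq Y$, with a recipe $R_y$ for each $y\in Y_0$. A \emph{probe} is obtained from the left side $\delta(\vec l)$ of the rule of a destructor by replacing some disjoint subterm occurrences in $\vec l$ by recipes $R_y$, and each remaining variable $x$ by a constant $c_x$. These constants are distinct and do not occur in $\sigma$, $\sigma'$, the rules or the $R_y$. Up to their choice there are polynomially many probes. Start with the entries of $\sigma$. Repeatedly add any $y\in Y$ that is the value of a probe, or of a constructor applied to members of $Y_0$. This takes polynomial time.

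Let $K_0$ be the closure of the final $Y_0$ under constructors. Then $K_0\cap Y=Y_0$. Extend the notation to $u=f(\vec u)\in K_0\setminus Y$ by $R_u=f(R_{u_1},\dots,R_{u_k})$. Suppose that $\delta$ succeeds on $\vec u=\vec l\theta$ with $\vec u$ in $K_0$. Replace the outermost subterms $q$ of $\vec l$ with $q\theta\in Y$ by $R_{q\theta}$. These $q\theta$ lie in $K_0$, because the arguments of a member of $K_0\setminus Y$ do. A remaining variable $x$ has $\theta x\in K_0\setminus Y$, so it occurs in no replaced subterm. The resulting probe $P$ therefore succeeds. If $r$ is a remaining variable, then $r\theta\in K_0$. Otherwise $P\sigma=r\theta$, which is a constant or lies in $Y$, and again $r\theta\in K_0$. Hence $K_0=K$, and $R_m$ is the required recipe.

(3) Consider the equations $x=R_{\sigma(x)}$ for handles $x$ of $\sigma$, the equations $f(R_{y_1},\dots,R_{y_k})=R_{f(\vec y)}$ for $\vec y$ and $f(\vec y)$ in $Y_0$, and the equations $P=R_{P\sigma}$ for successful probes $P$. They hold in $\sigma$. Suppose they hold in $\sigma'$. We claim that then $R=R_{R\sigma}$ holds in $\sigma'$ whenever $R\sigma$ is defined.

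In the induction on $R$, handles and constructors are immediate. For a destructor we need $\delta(R_{u_1},\dots,R_{u_k})=R_{r\theta}$, in the notation of (2). This comes from the equation of the probe $P$ by substituting $R_{\theta x}$ for each $c_x$. These recipes are defined in $\sigma'$, being subterms of the $R_{u_j}$. Replacing the new constants by messages fixes $\sigma'$ and preserves successful evaluations, so the claim follows. Thus every equation true in $\sigma$ is true in $\sigma'$. Run the same test with the frames exchanged.
\end{proof}

\subsection{Satisfiability}

\begin{theorem}\label{thm.complexity}
For every plain signature, satisfiability for \ELKc\ is in \NEXP. If the signature has pairing, it is \NEXP-complete, already for two agents. For one agent, and for every fixed bound on modal depth, it is \NP-complete.
\end{theorem}
\begin{proof}
Guess a model as in Theorem \ref{thm.small}, compute the relations $\sim_i$ by Lemma \ref{lem.check}, and evaluate the subexpressions of the formula from the inside out. To evaluate $\nabla_i(\psi,t)$ on a class with a $\psi$-world, find a recipe for $t$ at one such world and test it at the others. If there is any witness, this recipe agrees with it, so the test is correct. It also gives the values of $\val_i(\psi,t)$. By Lemma \ref{lem.check}(2), their size exceeds the largest size of a value of $t$ by at most a fixed polynomial in the size of the model. So all values stay polynomial in the sizes of the model and the formula. This proves the upper bounds. \NP-hardness comes from propositional logic.

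For \NEXP-hardness we reduce from succinct 3-colourability, which is \NEXP-complete \cite{PY}. The input is a Boolean circuit with $2n$ inputs that computes the edge relation of a graph on $\{0,1\}^n$. The question is whether this graph is 3-colourable. Use letters $p_1,\dots,p_{2n}$ for the inputs, a letter for each gate, letters $q_1,\dots,q_{2n}$, and names $d,e_j,e'_j\notin\D_0$. Let $\chi_{2n}$ say that
\begin{itemize}
\item $e_0=d$, and for $1\le j\le n$, $e_j=\op{snd}(e_{j-1})$ if $p_j$ holds and $e_j=\op{fst}(e_{j-1})$ if not;
\item the same holds for the $e'_j$, with $p_{n+j}$ in place of $p_j$;
\item $e_n=0\lor e_n=1\lor e_n=2$;
\item the gate letters are evaluated correctly, and $\lnot(e_n=e'_n)$ if the output is true.
\end{itemize}
For $k<2n$, let $i$ be $1$ if $k$ is even and $2$ otherwise, and let $\chi_k$ be
$$\nabla_id\land\bigwedge_{1\le j\le k}(\Box_ip_j\lor\Box_i\lnot p_j)\land\Diamond_i(q_{k+1}\land p_{k+1})\land\Diamond_i(q_{k+1}\land\lnot p_{k+1})\land\Box_i(q_{k+1}\to\chi_{k+1}).$$
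The formula $\chi_0$ has polynomial size.

Given a colouring, take the binary strings of length at most $2n$ as worlds. Make $q_k$ true at the strings of length $k$, and $p_j$ true at those whose $j$th bit is $1$. Let $d$ denote everywhere the complete tree of pairs of depth $n$ with the colours at its leaves. A string of length $k<2n$ and its two one-bit extensions form a cell of the agent used in $\chi_k$, and all other cells are singletons. Each frame holds $d$ and a tag for its cell. With the evident values for the gates and for $e_j,e'_j$, the formula $\chi_0$ holds at the empty string.

Conversely, let $\chi_0$ hold at $s_0$. For a vertex $a$, let $P_a$ be the chain of projections described by $a$. For any vertices $a,b$ there is a path $s_0,\dots,s_{2n}$ along the relations $\sim_i$, with $\chi_k$ true at $s_k$, such that the $p_j$ spell $ab$ at $s_{2n}$. Across each step, one recipe yields $d$ from two equivalent frames. So each of the equations $P_a(d)=c$, for $c\in\{0,1,2\}$, and $P_a(d)=P_b(d)$ has the same truth value at $s_0$ as at $s_{2n}$. It follows that $a\mapsto P_a(d)^{s_0}$ is a proper 3-colouring.
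\end{proof}

\subsection{Saying that an agent has nothing else}

A formula of \ELKc\ can say that an agent has certain messages, but it cannot say that she has no others. To derive secrecy from a description of what she has seen, we add atoms $\op{only}_i(t_1,\dots,t_k)$ of modal depth one, where the $t_j$ are built from names in $\D_0$ by constructors. Such an atom is true at $s$ iff every entry of $\sigma_i(s)$ is computable from $t_1^s,\dots,t_k^s$. For the example signature and $e,e'\in\D_0$, the formula $\op{only}_i(\op{senc}(e,e'))\to\lnot\nabla_ie$ is valid.

\begin{theorem}\label{thm.only}
Let $\Sigma$ be plain and contain hash functions $h_{k,0},h_{k,1},\dots$ of each arity $k\ge1$. Then Theorem \ref{thm.complexity} also holds for the language with the atoms $\op{only}_i$.
\end{theorem}
\begin{proof}
The new atoms can be checked by Lemma \ref{lem.check}. So it suffices to repeat the proof of Theorem \ref{thm.small}, starting now from a model over $\T$. A computable message must remain computable, so we cannot always replace it by a nonce.

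A \emph{context} is a non-variable term $C$ built from constructors and variables $z_1,\dots,z_k$, with $k\ge0$. Assign to the contexts distinct hash functions or constants $F_C\notin\Sigma_0$ of the matching arities. We refine the second clause in the definition of $\alpha$. If $u$ falls under that clause and is not a nonce, cut it at its outermost marked proper subterms. This writes $u=C[y_1,\dots,y_k]$, where the $y_j$ are distinct, marked, and listed in order of first occurrence. If the remaining part $C$ contains no nonce, put $\alpha(u)=F_C(\alpha\vec y)$. In all other cases of that clause keep $\alpha(u)=\nu_u$.

Put $\beta(F_C(\vec m))=C[\beta\vec m]$, and let $\beta$ be as before on nonces and on the other constructors. Then $\beta\alpha$ is still the identity, and $\beta$ commutes with the constructors of $\Sigma_0$. Hence $\beta$ turns a successful evaluation of a recipe into a successful evaluation of the recipe obtained by expanding each $F_C$ to $C$. This is all that the proof of Theorem \ref{thm.small} requires of $\beta$.

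Proposition \ref{prop.transfer} remains true. Step 1 holds because $\rho$ commutes with contexts. Step 2 has one new case, in which $m=F_C(\vec m)=\alpha(u)$ comes from a constructor step. Then $u=C[\vec y]$ with $m_j=\alpha(y_j)$, and $y_j\in D$ by Step 1. Each subterm of $u$ at a position of $C$ therefore lies in $D$, and $\rho$ sends it to the subterm of $\rho u=C[\rho\vec y]$ at that position. Since $\rho$ is injective and preserves marking in both directions, $\rho u$ is cut into $C$ and $\rho\vec y$. So $\alpha'(\rho u)=F_C(\alpha'\rho\vec y)$, which is $m'$ by the induction hypothesis. Step 3 is unchanged, and so is Step 4, which inspects only heads in $\Sigma_0$.

In the construction of the model, extend the list of recipes of each $i$-cell. For every node $a$ of the cell and every atom $\op{only}_i(\vec t)\in E$ false at $s_a$, add a handle whose entry at $s_a$ is not computable from $\vec t^{\,s_a}$. Its new entry is not computable from $\vec t^{\,a}$, as we see by applying $\beta_a$. So false atoms stay false.

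Suppose the atom is true at $s_a$. Let $Y$ and $K$ be the subterms of, and the messages computable from, $\vec t^{\,s_a}$. Every member of $Y$ is the value of a subterm of $\vec t$, so it is marked, and $\alpha_a$ acts on $Y$ by renaming nonces. The entries of the new frame are a tag and messages $\alpha_a(u)$ with $u\in K$. We show by induction on $u\in K$ that $\alpha_a(u)$ is computable from $\vec t^{\,a}$. If $u\in Y$, the old recipe works. Otherwise, by Lemma \ref{lem.check}(1), $u=f(\vec u)$ with $\vec u$ in $K$. If $u$ is marked and $f\in\Sigma_0$, apply the induction hypothesis to $\vec u$. If not, apply Lemma \ref{lem.check}(1) repeatedly to the unmarked subterms met in cutting $u$, none of which lies in $Y$. This shows that $C$ contains no nonce and that all $y_j\in K$. So $\alpha_a(u)=F_C(\alpha_a\vec y)$ is computable.

Finally, $O(n^2)$ messages are used at each node, and every $F_C$ that occurs has at most $|X_a|$ arguments, all abstractions of marked elements. After renumbering the hash functions and constants outside $\Sigma_0$, the size is again polynomial in $n$ and $N$.
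\end{proof}

\section{Undecidability}

Every signature in the sense of Definition \ref{def.sig} is a subterm convergent rewriting system. In view of \cite{AC,Baudet} one might expect this alone to give decidability. It does not.

\begin{theorem}\label{thm.undec}
There are a signature $\Sigma_1$ satisfying (P2) and a signature $\Sigma_2$ satisfying (P1) such that, for each of them, the halting problem reduces to satisfiability of one-agent formulas of modal depth one. In particular, their valid formulas are not recursively enumerable.
\end{theorem}
\begin{proof}
A 2-tag system has a finite alphabet with a halting letter, and a word $P(a)$ for each other letter $a$. It rewrites $abW$ to $WP(a)$, and it halts when the halting letter comes first. The simulation of a universal Turing machine in \cite{CM} gives a fixed system and a computable family of start words for which halting is $\Sigma^0_1$-complete, and whose computations contain only words of length at least two. Let $W_0,W_1,\dots$ be such a computation and $a_n$ the first letter of $W_n$. We may assume that $a_0$ is not halting.

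Both signatures have pairing, and letters are identified with constants. Pairing associates to the right, and $W\cdot m$ means $b_1\cdot\ldots\cdot b_k\cdot m$ for $W=b_1\dots b_k$. In the rules, $a$ ranges over the non-halting letters. All names lie outside $\D_0$. Write $u\approx u'$ for equivalence of the frames with the single entries $u$ and $u'$. If $\nabla_1d$ holds, the values of $d$ at any two worlds of the class are equivalent. Conversely, any $u\approx u'$ are the values of $d$ in a two-world model of $\nabla_1d$.

\medskip
\textbf{The signature $\Sigma_1$.} Add constructors $F,G$ of arity four and the following rules, where $H\in\{F,G\}$ and $k\in\{1,2,3\}$:
$$\begin{array}{ll}
\op{get}_k(H(x_1,x_2,x_3,w))\to x_k,&\op{step}_a(F(F(z,x,y,w),\,a\cdot v\cdot x,\,P(a)\cdot y,\,w))\to0,\\
\op{link}(H(H(z,x,y,w),x',y',w))\to0,\quad&\op{step}_a(G(z,\,a\cdot x,\,y,\,w))\to0.
\end{array}$$
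The $\op{get}_k$ and the projections give (P2). Consider the formula
$$\nabla_1d\ \land\ d=F(e_1,W_0\cdot e_2,e_2,e_3)\ \land\ \Diamond_1\bigl(d=G(e_1,e_2,e_3,e_4)\bigr).$$

A model of it provides, for $n=0$, messages $u_n\approx u'_n$ such that $u_n$ has the form $F(z,W_n\cdot y,y,w)$ and $u'_n$ has head $G$. Suppose we have such messages and $a_n$ is not halting. The test $\op{fst}(\op{get}_2(x))=a_n$ holds of $u_n$, hence of $u'_n$. So $\op{step}_{a_n}$ succeeds on $u'_n$, hence on $u_n$. Therefore $u_{n+1}=\op{get}_1(u_n)$ has the form $F(z',W_{n+1}\cdot y',y',w)$. Now $\op{link}$ succeeds on $u_n$, hence on $u'_n$, so $u'_{n+1}=\op{get}_1(u'_n)$ has head $G$. Also $u_{n+1}\approx u'_{n+1}$. Since $u_{n+1}$ is a proper subterm of $u_n$, this cannot go on forever, and the computation halts.

Conversely, suppose $a_N$ is the halting letter. Put $y_N=0$ and $y_n=P(a_n)\cdot y_{n+1}$ for $n<N$. Take a nonce $\nu$, put $u_{N+1}=u'_{N+1}=0$, and for $n\le N$ let
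$$u_n=F(u_{n+1},W_n\cdot y_n,y_n,\nu),\qquad u'_n=G(u'_{n+1},W_n\cdot y_n,y_n,\nu).$$
Let $Z$ be the closure of the generating pairs $(u_n,u'_n)$, $n\le N$, under constructor steps. The nonce $\nu$ is on neither side of $Z$. So no $u_n$ or $u'_n$ comes from a constructor step, and $Z$ is a bijection. We check that it is a correspondence.

On a generating pair, the $\op{get}_k$ return $Z$-related messages and the projections fail. On both sides, $\op{link}$ succeeds iff $n<N$, and $\op{step}_a$ succeeds iff $n<N$ and $a=a_n$. On any other pair, match a pattern from the top, following the constructor steps. Variables receive $Z$-related values, and repeated variables give the same verdict on both sides because $Z$ is a bijection. A difference could arise only where a proper non-variable subpattern meets a generating pair. If its head is not $F$ or $G$, both matches fail. Otherwise it requires $w=\nu$, while the enclosing pattern binds $w$ to an argument of a constructor step, which is not $\nu$. Again both matches fail. Hence $u_0\approx u'_0$, and the formula is satisfiable.

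\medskip
\textbf{The signature $\Sigma_2$.} With only one rule for each destructor, the difference between $F$ and $G$ has to be replaced by an equality that the agent cannot test. Add one constructor $F$, whose arguments are five fields, one further field for each letter, and a last field. Let $\vec g$ list variables $g_b$, one for each letter $b$, and let $W^g$ be the word $W$ with each $b$ replaced by $g_b$. Define the patterns
$$L=F(j,z,x,x',y,\vec g,w),\qquad Q_a=F(a,\ L,\ v_1\cdot v_2\cdot x,\ L\cdot v_3\cdot x',\ P(a)^g\cdot y,\ \vec g,\ w).$$
The new rules, in which each $\_$ is a separate new variable, are
$$\op{next}(L)\to z,\qquad\op{run}_a(Q_a)\to0,\qquad\op{peek}_a(F(\_,\_,Q_a\cdot\_,\_,\dots,\_))\to0.$$
So (P1) holds. For non-halting $b$, let $\gamma_b$ be $Q_b$ with all variables replaced by $0$. For the halting letter let $\gamma_b=0$. Then $\gamma_b$ matches $Q_a$ iff $a=b$. Define $W^\gamma$ like $W^g$, and write $\pi_k$ for $\pi_{F,k}$. Let $\op{codes}(d)$ be the conjunction of selector equations saying that the fields $\vec g$ of $d$ are $\vec\gamma$. Consider the formula
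$$\nabla_1d\ \land\ \op{run}_{a_0}(d)\df\ \land\ \op{codes}(d)\ \land\ \pi_3d=W_1^\gamma\cdot\pi_5\pi_2d\ \land\ \Diamond_1(\pi_3d=\pi_4d).$$

In a model of it, let $u_0\approx u'_0$ be the values of $d$ at the given world and at a world supplied by the diamond. Put $u_{n+1}=\op{next}(u_n)$ and $u'_{n+1}=\op{next}(u'_n)$. The following holds for $n=0$:
\begin{quote}
$u_n\approx u'_n$, both match $Q_{a_n}$, the fields $\vec g$ of $u_n$ are $\vec\gamma$,\\ $\pi_3u_n=W_{n+1}^\gamma\cdot\pi_5u_{n+1}$, and $\pi_3u'_n=\pi_4u'_n$.
\end{quote}
Suppose it holds for $n$, and $a=a_{n+1}$ is not halting. The list $\pi_3u_n$ begins with $\gamma_a$, so $\op{peek}_a$ succeeds on $u_n$, hence on $u'_n$. But $\pi_3u'_n=\pi_4u'_n$ begins with $u'_{n+1}$. So $u'_{n+1}$ matches $Q_a$. Since $u_{n+1}\approx u'_{n+1}$, the destructor $\op{run}_a$ shows that $u_{n+1}$ does too. The pattern $Q_{a_n}$ passes on the fields $\vec g$ and removes two entries from each of the third and fourth fields. The pattern $Q_a$ gives $\pi_5u_{n+1}=P(a)^\gamma\cdot\pi_5u_{n+2}$. Together these yield the statement for $n+1$. As before, the computation must halt.

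Conversely, suppose $a_N$ is the halting letter. Put $y_N=0$, and for $n<N$ put $y_n=P(a_n)^\gamma\cdot y_{n+1}$ and $x_n=W_{n+1}^\gamma\cdot y_{n+1}$. Let $x_N$ be $x_{N-1}$ without its first two entries. Then $x_{n+1}$ is $x_n$ without its first two entries for every $n<N$. Put $c_N=c'_N=x_N$ and $u_N=u'_N=F(a_N,0,x_N,x_N,y_N,\vec\gamma,\nu)$. For $n<N$ put
$$\begin{array}{ll}
c_n=u_{n+1}\cdot0\cdot c_{n+1},\quad&u_n=F(a_n,u_{n+1},x_n,c_n,y_n,\vec\gamma,\nu),\\
c'_n=u'_{n+1}\cdot0\cdot c'_{n+1},&u'_n=F(a_n,u'_{n+1},c'_n,c'_n,y_n,\vec\gamma,\nu).
\end{array}$$
The closure $Z$ of the pairs $(u_n,u'_n)$ under constructor steps is a bijection, as before. Each of $u_n,u'_n$ matches $Q_a$ iff $n<N$ and $a=a_n$. On a generating pair, $\op{next}$ returns related messages, the projections fail, and $\op{run}_a$ behaves alike on both sides. So does $\op{peek}_a$: for $n<N$ it inspects $\gamma_{a_{n+1}}$ on the left and $u'_{n+1}$ on the right, and for $n=N$ the two messages are identical.

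On any other pair, a difference could again arise only where a proper subpattern with head $F$ meets a generating pair. If this subpattern is $L$, both matches fail because of $w$. If it is the copy of $Q_a$ in $\op{peek}_a$, it shares no variable with the rest of the rule, and it matches on one side iff it matches on the other. So $Z$ is a correspondence, $u_0\approx u'_0$, and the formula is satisfiable.
\end{proof}

\section{Conclusion}

When the quantifier inside the knowing-what operator ranges over recipes, the logic of Wang and Fan extends to a logic of encryption. For plain signatures this logic has a finitary weakly complete system and is decidable, and each of the two conditions defining plainness is needed for a general theorem of this kind.

Several questions remain. We have a decision procedure for the atoms $\op{only}_i$ but no axiomatization, and the procedure requires their arguments to be spelled out down to nonces. Exclusive or, Diffie--Hellman exponentiation and blind signatures fall outside Definition \ref{def.sig}, and it would be useful to know whether Proposition \ref{prop.transfer} has an analogue for them. Finally, the language is static. Receiving a message refines static equivalence in a way that depends on the whole frame, and we do not know which operators for communication preserve decidability.

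\end{document}
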